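# Correcting Gaussian Covariate Shift with Fewer Samples than Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many samples are needed to estimate the mean of an arbitrary bounded function under one unknown Gaussian when the function is observed only on samples from another. The best known bound, due to Adil and Błasiok, is $O(D/\epsilon^2)$, where $D=d$ for isotropic Gaussians and $D=d^2$ for general ones. We show that the true dependence on $D$ is sublinear. There are thresholds $\epsilon_0>\epsilon_1>\dots\to0$, the same for both families, such that for each fixed $\epsilon\in(\epsilon_J,\epsilon_{J-1})$ the sample complexity is $\Theta(D^{J/(J+1)})$. For $J\ge2$ we also find the optimal trade-off between a large biased batch and a small unbiased one. Finally, $O(D+1/\epsilon^2)$ samples suffice for all $d$ and $\epsilon$. Our main estimator runs in polynomial time and reweights the biased batch by products of factors estimated from marginal statistics.

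## 1 Introduction

Covariate shift, introduced by Shimodaira (2000), occurs when the distribution of the features changes between training and deployment while the relation between features and labels stays fixed. There are two ways to make it tractable. One restricts the labeling function, so that it can be learned and then averaged over the new population. The other restricts the two feature distributions and reweights the training data. The second is the natural choice when the label has no useful structure, for instance when it is the loss of a complicated model.

Consider a hospital that wants to know how a model audited elsewhere would perform on its own patients. It has a labeled batch from the other population and an unlabeled batch from its own. The usual approach first learns the density ratio between the populations, at a cost proportional to the number of parameters. But the hospital wants only one number. It has been unknown, even for Gaussian populations, whether that cost is necessary.

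Our setting resembles that of Diana and Tolbert (2023), who correct intersectional underrepresentation using a large biased batch and a small unbiased one. When group memberships are independent both before and after filtering, the correcting weight is a product. They estimate each factor by comparing a marginal rate across the batches, multiply the estimates, and reweight.

Two isotropic Gaussians have the same structure: their density ratio is a product of coordinate factors determined by the marginal means. We approximate the ratio by a polynomial in its logarithm, so that only $J$ estimated factors are ever multiplied together. Each factor comes from its own part of the data. The product is then unbiased even when every factor is dominated by noise, and the noise averages out over the labeled batch. We prove that the resulting sample size is optimal.

### 1.1 Related Work

The closest work is that of Adil and Błasiok (2025), who formulated *covariate-shifted mean estimation* for an unrestricted bounded function. They fit both Gaussians and reweight by the fitted ratio. This takes $O(d/\epsilon^2)$ samples in the isotropic case and $O(d^2/\epsilon^2)$ in general. The lower bound they give does not grow with $d$, and we know of none that does. In the related logistic propensity model, Su et al. (2023) obtain root-$n$ accuracy from about $d^{3/2}$ samples by removing a leading bias term.

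Several of our tools come from elsewhere.

- Polynomial approximation, paired with a dual lower bound, is a standard method in functional estimation (Lepski et al., 1999; Wu and Yang, 2016). Kong and Valiant (2018) used polynomial estimators to get sample sizes of the form $d^{1-1/k}$ for estimating learnability.
- Multiplying independent unbiased estimates inside a series appears in Bhanot and Kennedy (1985). It is related to higher-order influence functions (Robins et al., 2008).
- Diakonikolas et al. (2021) used $L^1$ duality and a hidden direction to prove statistical query lower bounds.
- Part (b) of Theorem 3.1 uses the universal adaptability argument of Kim et al. (2022).

### 1.2 Contributions and Novelty

The table compares sample complexities for two batches of equal size.

| Family | Adil and Błasiok | Fixed $\epsilon\in(\epsilon_J,\epsilon_{J-1})$ | All $\epsilon$ |
|---|---|---|---|
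| Isotropic | $O(d/\epsilon^2)$ | $\Theta(d^{J/(J+1)})$ | $O(d+1/\epsilon^2)$ |
| General | $O(d^2/\epsilon^2)$ | $\Theta(d^{2J/(J+1)})$ | $O(d^2+1/\epsilon^2)$ |

As the required accuracy increases, the complexity passes through $D^{1/2},D^{2/3},D^{3/4},\dots$, and we identify exactly where each step occurs. The upper bounds hold with both distributions unknown. The lower bounds hold for every estimator, even one that knows the training distribution.

## 2 Preliminaries and Model Overview

Let $P$ be the biased training distribution and $Q$ the target distribution, both on $\mathbb R^d$. Let $f:\mathbb R^d\to[-1,1]$ be measurable. All three are unknown. The learner receives $n$ independent pairs $(x,f(x))$ with $x\sim P$, and $m\le n$ independent unlabeled points from $Q$.

### 2.1 The Two Families and the Overlap Assumption

In the **isotropic family**, $P=N(\mu,I)$ and $Q=N(\nu,I)$, and we set $D=d$. In the **general family**, $P$ and $Q$ are arbitrary nondegenerate Gaussians, and we set $D=d^2$.

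**Assumption 2.1 (Overlap).** For a known constant $B>0$, $\mathbb E_P[(dQ/dP)^2]\le e^{B^2}$.

**Justification of the Overlap Assumption.** The assumption says that importance weighting with the true weights has bounded variance. For isotropic Gaussians it is exactly $|\mu-\nu|\le B$, the condition of Adil and Błasiok. For general Gaussians they bound differences of parameters in order to bound the variance of the weights. We assume the variance bound directly, which makes the problem affine invariant.

**Definition 2.1 (Sample Complexity).** A pair $(n,m)$ is *$\epsilon$-feasible* if some estimator is within $\epsilon$ of $\mathbb E_Qf$ with probability at least $2/3$, for every $f$ and every $(P,Q)$ in the family satisfying Assumption 2.1. Let $N(\epsilon,d)$ be the least $n$ for which $(n,n)$ is $\epsilon$-feasible.

We write $\|\cdot\|_r$ for the $L^r$ norm under $P$, or under $P\otimes P$ for functions of two points. For matrices, $\|\cdot\|$ is the operator norm. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $B$ and may change between occurrences. All proofs are in the Appendix.

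### 2.2 Estimating One Factor from Marginal Statistics

Define the centered log weight
$$\ell(x)=\log\frac{dQ}{dP}(x)-\mathbb E_P\log\frac{dQ}{dP}.$$
Given $k$ points from $P$, with sample mean $\hat\mu$ and scatter matrix $W=\sum_i(x_i-\hat\mu)(x_i-\hat\mu)^\top$, put
$$F_P(x)=-\tfrac12(x-\hat\mu)^\top\hat\Omega(x-\hat\mu).$$
Here $\hat\Omega=I$ in the isotropic family and $\hat\Omega=(k-d-2)W^{-1}$ in the general family. Define $F_Q$ in the same way from $k$ points of $Q$.

**Definition 2.2 (Factor).** A *factor of size $k$* is the function $\hat\ell$ obtained from $F_Q-F_P$ by subtracting its average over $k$ further points from $P$.

**Lemma 2.1.** *Let $k\ge10\sqrt D$. Then $\mathbb E\hat\ell(x)=\ell(x)$ for every $x$. For all $r\ge2$ and $h\in L^2(P)$, the kernel $K(x,x')=\operatorname{Cov}(\hat\ell(x),\hat\ell(x'))$ satisfies*
$$\|K(x,x)\|_r\le \frac{C(D+r^2)}k,\qquad \|K(x,x')\|_r\le\frac{Cr^2\sqrt D}k,$$
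$$\mathbb E_{P\otimes P}[h(x)h(x')K(x,x')]\le C\Big(\frac1k+\frac D{k^2}\Big)\|h\|_2^2 .$$

**Remark 2.1.** When $\sqrt D\ll k\ll D$, a factor is very noisy at any one point. Its errors at two independent points are nevertheless nearly uncorrelated, which is what averaging requires.

### 2.3 The Accuracy Thresholds

Let $Z\sim N(0,1)$. For a shift of length $b$, the true weight is distributed as $e^{bZ-b^2/2}$.

**Definition 2.3 (Thresholds).** For $J\ge0$, let
$$e_J(b)=\min_{\deg p\le J}\mathbb E\big|e^{bZ-b^2/2}-p(Z)\big|,\qquad \epsilon_J=\max_{0\le b\le B}e_J(b).$$

The function $e_J$ is continuous, since it is the distance from an $L^1$-continuous curve to a fixed subspace.

**Lemma 2.2.** *The thresholds decrease strictly, and*
$$e^{-3B^2}\frac{(B/3)^{J+1}}{\sqrt{(J+1)!}}\le\epsilon_J\le e^{B^2/2}\frac{B^{J+1}}{\sqrt{(J+1)!}}.$$
*Hence the least $J$ with $\epsilon_J<\epsilon$ is $(2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ as $\epsilon\to0$.*

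## 3 Algorithm Overview

Fix $\epsilon>\epsilon_J$ and let $\eta=(\epsilon-\epsilon_J)/3$. The algorithm uses polynomials $p_t$ of degree at most $J$, with coefficients continuous in $t$, such that
$$\mathbb E\big|e^{bZ-b^2/2}-p_{b^2}(bZ)\big|\le\epsilon_J+\eta\qquad(0\le b\le B).\tag{1}$$
These exist because a polynomial that is optimal at one $b$ satisfies (1) in a neighborhood of $b$. The error is convex in the polynomial, so a finite piecewise linear partition of unity joins the local choices. We extend $p_t$ to all real $t$ by clipping $t$ to $[0,B^2]$.

In the general family, a few large changes in variance can make $\ell$ far from Gaussian. A pilot step learns and removes those changes. The algorithm then estimates moments of what remains by multiplying independent factors.

> **Algorithm 1: Product Reweighting**
>
> **Input:** $n$ labeled points, $m\le n$ target points, a degree $J$ and a cutoff $\tau>0$.
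>
> 1. *Pilot.* In the isotropic family set $\ell_0=0$. Otherwise compute sample means $\hat\mu,\hat\nu$ and covariances $\hat\Sigma_P,\hat\Sigma_Q$ from $\lfloor m/4\rfloor$ points of each batch. Let $T=\hat\Sigma_P^{1/2}$ and $\hat\Lambda=T\hat\Sigma_Q^{-1}T-I$. Let $\Pi$ project onto the eigenvectors of $\hat\Lambda$ whose eigenvalues exceed $\tau$ in modulus. Set $\tilde\Lambda=T^{-1}\Pi\hat\Lambda\Pi T^{-1}$ and
> $$\ell_0(x)=-\tfrac12(x-\hat\nu)^\top\tilde\Lambda(x-\hat\nu)+(\hat\nu-\hat\mu)^\top\hat\Sigma_P^{-1}(x-\hat\nu).$$
> 2. *Factors.* From disjoint fresh data, form factors $\hat\ell_1,\dots,\hat\ell_J$ of size $k=\lfloor m/(8J)\rfloor$. Put $\hat L_i=\hat\ell_i-\ell_0$.
> 3. *Reweighting.* Let $S$ be the set of unused labeled points, so that $|S|\ge n/2$. For $0\le j\le J$ compute
> $$\hat M_j(f)=\frac1{|S|}\sum_{x\in S}f(x)\,e^{\ell_0(x)}\prod_{i=1}^j\hat L_i(x).$$
> Compute $\hat M_j(1)$ in the same way, with $1$ in place of $f$.
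> 4. *Choice of polynomial.* Let $\hat t_R=\hat M_1(1)/\hat M_0(1)$, and let $\hat t_Q$ be the average of $\hat L_1$ over $k$ fresh target points. Expand $p_{\hat t_Q-\hat t_R}(z-\hat t_R)=\sum_jc_jz^j$.
> 5. Return $\sum_jc_j\hat M_j(f)/\hat M_0(1)$.

### 3.1 Theorem Overview

The main theorem gives matching upper and lower bounds.

**Theorem 3.1.** *Let $J\ge1$ and $\epsilon_J<\epsilon<\epsilon_{J-1}$. There are constants $\tau,c,C,d_0$, depending only on $B$ and $\epsilon$, for which the following hold in both families.*

*(a) If $m\ge C\sqrt D$ and $n\ge\max\{m,\,C(D/m)^J\}$, then Algorithm 1 is within $\epsilon$ of $\mathbb E_Qf$ with probability at least $2/3$. It runs in polynomial time.*

*(b) If $m\ge C$ and $n\ge CD$, then $(n,m)$ is $\epsilon$-feasible.*

*(c) If $d\ge d_0$ and $n\le c\min\{D^{\min(J,2)/2},\,(D/m)^J\}$, then $(n,m)$ is not $\epsilon$-feasible, even when $P$ is known.*

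*Consequently*
$$N(\epsilon,d)=\Theta\big(D^{J/(J+1)}\big).$$
*For $J\ge2$ and $m\ge C$, the least feasible $n\ge m$ is $\Theta\big(m+\min\{D,(D/m)^J\}\big)$.*

The second theorem covers the case where $\epsilon$ shrinks with the dimension.

**Theorem 3.2.** *For all $d$ and all $\epsilon\in(0,1)$, a polynomial-time estimator achieves $N(\epsilon,d)\le C(D+\epsilon^{-2})$, where $C$ depends only on $B$. Conversely, for each $\gamma>0$ there is $c=c(B,\gamma)>0$ such that $N(\epsilon,d)\ge c(D^{1-\gamma}+\epsilon^{-2})$ for all $d$ and all $\epsilon\le c$.*

In particular, for small $\epsilon\le D^{-1/2}$ the sample complexity is $\Theta(1/\epsilon^2)$, the same order as with known weights.

### 3.2 Implications for Agnostic PAC Learning

The weights do not depend on the labels, so they can be used for every hypothesis in a class.

**Corollary 3.3.** *Let $\mathcal H$ be a finite class with a loss in $[0,1]$. Suppose labels have the same conditional law under $P$ and $Q$. If $J\ge1$ and $\epsilon_J<\epsilon<\epsilon_{J-1}$, then $O_{B,\epsilon}\big(D^{J/(J+1)}\log(2|\mathcal H|/\delta)\big)$ points from each batch suffice to find, with probability $1-\delta$, a hypothesis whose risk under $Q$ is within $2\epsilon$ of the best in $\mathcal H$.*

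## 4 Conclusion

At any fixed accuracy, Gaussian covariate shift can be corrected with polynomially fewer samples than the model has parameters. The exponent is determined by the degree needed to approximate a one-dimensional likelihood ratio in $L^1$, and products of marginal estimates attain it.

The results have three limitations. At the isolated values $\epsilon=\epsilon_J$ we only place the complexity between the neighboring rates. When $\epsilon\to0$ more slowly than $D^{-1/2}$, our bounds can differ by a factor $D^{o(1)}$. Finally, the estimator for part (b) of Theorem 3.1, which is needed only for very small target batches, is not efficient.

## A Appendix

### A.1 Standard Facts and Normalization

We use the following published results.

**(F1)** A polynomial $F$ of degree $s$ in standard Gaussians satisfies $\|F\|_r\le(r-1)^{s/2}\|F\|_2$ for $r\ge2$. A function of one standard Gaussian with orthonormal Hermite coefficients $F_j$ satisfies $\|F\|_4^2\le\sum_j3^jF_j^2$ (Janson, 1997).

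**(F2)** For standard Gaussian $x$, symmetric $A$ and $r\ge2$, we have $\|x^\top Ax-\operatorname{tr}A\|_r\le C(\sqrt r\|A\|_F+r\|A\|)$ (Vershynin, 2018).

**(F3)** Let $W$ be the scatter matrix of $k$ points from $N(0,I_d)$, and let $s=k-d-1>3$. Then $\hat\Omega=(s-1)W^{-1}$ has mean $I$. For symmetric $A$ (von Rosen, 1988),
$$\operatorname{Var}\operatorname{tr}(A\hat\Omega)=\frac{2(\operatorname{tr}A)^2+2(s-1)\|A\|_F^2}{s(s-3)}.$$

**(F4)** For $\delta<1$, the sample mean and covariance of at least $Cd/\delta^2$ points from $N(0,I_d)$ are $\delta$-accurate, in Euclidean and operator norm respectively, with probability $0.999$. A standard Gaussian $d'\times m$ matrix $U$ has $\|U\|^2\le8(m+d')$ with probability at least $1-e^{-d'}$ (Vershynin, 2018).

**(F5)** A smooth Lipschitz function $F$ of a standard Gaussian vector satisfies $\mathbb Ee^{F-\mathbb EF}\le\mathbb Ee^{2|\nabla F|^2}$. Any $a$-Lipschitz $F$ satisfies $\Pr[|F-\mathbb EF|>t]\le2e^{-t^2/(2a^2)}$ (Pisier, 1986).

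The functions $\hat\ell$ and $\ell_0$ are equivariant under translations in the isotropic family and under invertible affine maps in the general family. For $\ell_0$, this is because an affine map only conjugates $\hat\Lambda$ by an orthogonal matrix. In the analysis we may therefore take $P=N(0,I)$ and $Q=N(\theta,\Sigma)$.

Let $\lambda_i$ be the eigenvalues of $\Sigma$. Assumption 2.1 forces $\lambda_i<2$, and a Gaussian integral in the eigenbasis gives
$$\log\mathbb E_P(dQ/dP)^2=\sum_i\Big[-\tfrac12\log\big(1-(\lambda_i-1)^2\big)+\frac{\theta_i^2}{2-\lambda_i}\Big]\le B^2.$$
Put $\Lambda=\Sigma^{-1}-I$ and $\omega(t)=\log(1+t)-\frac12\log(1+2t)$. The display implies
$$cI\preceq\Sigma\preceq(2-c)I,\qquad|\theta|+\|\Lambda\|_F\le C,\qquad\operatorname{tr}\omega(\Lambda)\le B^2.\tag{2}$$
The function $\omega$ decreases on $(-\frac12,0]$, increases on $[0,\infty)$, and equals $t^2/2+O(|t|^3)$ near zero. Finally,
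$$\ell(x)=-\tfrac12(x^\top\Lambda x-\operatorname{tr}\Lambda)+\theta^\top\Sigma^{-1}x,\qquad\text{so}\quad\|\ell\|_2\le C.$$

### A.2 Missing Proofs

**Proof of Lemma 2.1.** Let $\varphi(x)$ list the orthonormal Hermite polynomials of degree one, together with those of degree two in the general family. It has at most $2D$ entries. Write $\ell=\langle\beta,\varphi\rangle$ and $F_Q-F_P=\langle\hat\beta,\varphi\rangle+\text{const}$.

We claim that $\mathbb E\hat\beta=\beta$ and that $\Gamma=\operatorname{Cov}\hat\beta$ satisfies $\|\Gamma\|\le C/k$. In the isotropic family this holds because $\hat\beta=\hat\nu-\hat\mu$.

In the general family, consider the target batch, which contributes $-\frac12x^\top\hat\Omega x+x^\top\hat\Omega\hat\nu$. The coefficients are unbiased by (F3) and the independence of $\hat\Omega$ and $\hat\nu$. Since $k\ge2d+8$, (F3) and (2) give $\operatorname{Var}\operatorname{tr}(A\hat\Omega)\le C\|A\|_F^2/k$. For a unit vector $a$ it follows that $\mathbb E|\hat\Omega a|^2\le C(1+d/k)\le C$. Therefore
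$$\operatorname{Var}(a^\top\hat\Omega\hat\nu)=\operatorname{Var}(a^\top\hat\Omega\theta)+\mathbb E[a^\top\hat\Omega\Sigma\hat\Omega a]/k\le C/k.$$
The same bounds hold for the training batch, which proves the claim.

Now $\hat\ell(x)=\langle\hat\beta,\varphi(x)-\bar\varphi\rangle$, where $\bar\varphi$ is independent of $\hat\beta$ and has mean zero and covariance $I/k$. Hence $\hat\ell$ is unbiased, and
$$K(x,x')=\varphi(x)^\top\Gamma\varphi(x')+\frac{\mathbb E|\hat\beta|^2}k,\qquad\frac{\mathbb E|\hat\beta|^2}k\le C\Big(\frac1k+\frac D{k^2}\Big).$$
The first bound follows from (F2), because $|\varphi(x)|^2$ equals $|x|^2$ or $(|x|^4+d)/2$. For the second, $\|\Gamma\|_F\le C\sqrt D/k$ and $k\ge\sqrt D$ give $\|K(x,x')\|_2\le C\sqrt D/k$. Since $K$ has degree at most four, (F1) applies. The third bound follows from Bessel's inequality. ∎

**Proof of Lemma 2.2.** The Hermite coefficients of $e^{bZ-b^2/2}$ are $b^j/\sqrt{j!}$. Truncating after degree $J$ and using $\|\cdot\|_1\le\|\cdot\|_2$ gives the upper bound.

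For the lower bound, let $F=e^{bZ-b^2/2}-p(Z)$ with $\deg p\le J$. Then $\|F\|_2\ge F_{J+1}=b^{J+1}/\sqrt{(J+1)!}$. By (F1),
$$\|F\|_4^2\le3^J\sum_{j\le J}F_j^2+3^{J+1}e^{3b^2}F_{J+1}^2\le3^{J+1}e^{3b^2}\|F\|_2^2.$$
Hölder's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ now gives the bound at $b=B$.

For strictness, let $b>0$ and $\deg p\le J-1$. By Rolle's theorem $F$ has at most $J$ zeros, so some polynomial $h$ of degree at most $J$ has the sign of $F$ almost everywhere. The derivative of $\|F-th\|_1$ at $t=0$ is $-\|h\|_1<0$. Thus $e_J(b)<e_{J-1}(b)$. Applying this at a maximizer of $e_J$ gives $\epsilon_J<\epsilon_{J-1}$. ∎

### A.3 Discussion and Proof of Theorem 3.1

The proof has four parts. **Part A** shows that the pilot leaves a nearly Gaussian log weight and bounds the approximation error. **Part B** bounds the variance of a product of factors. **Part C** proves the upper bounds, and **Part D** proves the lower bound.

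#### A.3.1 Part A

Let $R$ be the distribution proportional to $e^{\ell_0}dP$, and let $L=\ell-\ell_0$. Then $dQ/dR$ is proportional to $e^L$. Constants $C_\tau$ may depend on both $B$ and $\tau$.

**Lemma A.1.** *There is $\alpha=\alpha(B)\in(0,1)$ such that the following holds for all sufficiently small $\tau$. If the pilot uses at least $C_\tau d$ points of each batch, then with probability $0.99$:*

*(i) $\|e^{\ell_0}\|_{2+\alpha}\le C_\tau$, $\ \mathbb E_Pe^{\ell_0}\ge1/C_\tau$, and $\|L\|_r\le C_\tau\sqrt r+C\tau r$ for all $r\ge2$.*

*(ii) $R$ is Gaussian. In coordinates $z$ that make it standard, $L=-\frac12z^\top Az+v^\top z+\mathrm{const}$, with $\|A\|\le C\tau$ and $\frac12\|A\|_F^2+|v|^2\le B^2+C\tau$.*

*In the isotropic family both statements hold without any pilot data.*

**Proof.** In the isotropic family $L=\theta^\top x$, and the statements are immediate.

In the general family, (F4) makes all pilot means and covariances accurate to within $C\tau^2$. Hence $\|T-I\|+\|\hat\Lambda-\Lambda\|\le C\tau^2$. By Weyl's inequality and (2), $\operatorname{rank}\Pi\le C/\tau^2$.

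Let $\Pi'=I-\Pi$ and $\Lambda_0=\Pi'\Lambda\Pi'$, so that $\|\Lambda_0\|\le2\tau$. Consider the two matrices
$$\tilde\Lambda-\Pi\hat\Lambda\Pi\qquad\text{and}\qquad\Lambda-\Lambda_0-\Pi\hat\Lambda\Pi=(\Lambda-\hat\Lambda)-\Pi'(\Lambda-\hat\Lambda)\Pi'.$$
Each has operator norm at most $C\tau^2$ and rank at most $2\operatorname{rank}\Pi$. Therefore
$$\|\Lambda-\tilde\Lambda-\Lambda_0\|_F\le C\tau,\qquad\|\Lambda-\tilde\Lambda\|\le C\tau.\tag{3}$$

By (2) and (3), $(-\frac12+c)I\preceq\tilde\Lambda\preceq CI$. Hence $I+(2+\alpha)\tilde\Lambda\succeq cI$ for some $\alpha(B)>0$. The matrix $\tilde\Lambda$ has rank at most $C/\tau^2$, and the linear and constant coefficients of $\ell_0$ have norm at most $C$. A Gaussian integral gives the first bound in (i). Also $|\mathbb E_P\ell_0|\le C_\tau$. The second bound then follows from Jensen's inequality, and the third from (F2) and (3).

The distribution $R$ has precision matrix $I+\tilde\Lambda$. Thus $A=V(\Lambda-\tilde\Lambda)V$ with $V=(I+\tilde\Lambda)^{-1/2}$. The matrix $V_0=(I+\Pi\hat\Lambda\Pi)^{-1/2}$ satisfies $\|V-V_0\|\le C\tau^2$ and $V_0\Lambda_0V_0=\Lambda_0$. With (3), this gives $\|A-\Lambda_0\|_F\le C\tau$.

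Since $\Lambda_0$ is a compression of $\Lambda$, Cauchy interlacing and the shape of $\omega$ give $\operatorname{tr}\omega(\Lambda_0)\le\operatorname{tr}\omega(\Lambda)\le B^2$. As $\|\Lambda_0\|\le2\tau$, we get $\frac12\|\Lambda_0\|_F^2\le B^2+C\tau$. The bounds on $A$ follow.

Finally, the gradient of the log density of $R$ at $\hat\nu$ is $-\hat\nu+\hat\Sigma_P^{-1}(\hat\nu-\hat\mu)$, which has norm at most $C\tau^2$. So the mean $\theta_R$ of $R$ is within $C\tau^2$ of $\theta$. Hence $v=V\Sigma^{-1}(\theta-\theta_R)$ has norm at most $C\tau^2$. ∎

Write $t_R=\mathbb E_RL$ and $t_Q=\mathbb E_QL$.

**Lemma A.2.** *If $\tau$ is small enough in terms of $B$ and $\epsilon$, then (ii) implies*
$$\mathbb E_R\big|dQ/dR-p_{t_Q-t_R}(L-t_R)\big|\le\epsilon_J+2\eta.$$

**Proof.** Suppose not. Take a sequence of counterexamples, in any dimensions, with $\tau\to0$. Pass to a subsequence on which $\frac12\|A\|_F^2+|v|^2\to b^2\le B^2$.

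Let $X=L-t_R$, and let $a_i$ be the eigenvalues of $A$. For each real $s$, in the eigenbasis and far enough along the sequence,
$$\log\mathbb E_Re^{sX}=\sum_i\Big[\frac{sa_i-\log(1+sa_i)}2+\frac{s^2v_i^2}{2(1+sa_i)}\Big]\longrightarrow\frac{s^2b^2}2.$$
So $X$ converges in law to $bZ$, and each exponential moment is eventually bounded. In particular $\mathbb E_Re^X\to e^{b^2/2}$ and
$$t_Q-t_R=\mathbb E_R[Xe^X]/\mathbb E_Re^X\to b^2.$$
We have $dQ/dR=e^X/\mathbb E_Re^X$. By uniform integrability and the continuity of $p_t$, the error converges to the left side of (1). That limit is at most $\epsilon_J+\eta$, a contradiction. ∎

#### A.3.2 Part B

From now on, condition on a pilot that satisfies Lemma A.1. Define $r_0$ by $\frac1{r_0}+\frac1{2+\alpha}=\frac12$. Hölder's inequality gives
$$\|e^{\ell_0}F\|_2\le C_\tau\|F\|_{r_0}\qquad\text{for every }F.\tag{4}$$
Let $M_j(f)=\mathbb E_P[fe^{\ell_0}L^j]$. For $j\ge1$, let $\sigma_j=1+\|L\|_{r_0j}$.

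**Lemma A.3.** *Let $j\ge1$, and let the factors have size $k\ge Cj^3\sqrt D$. Then $\mathbb E\hat M_j(f)=M_j(f)$, and*
$$\operatorname{Var}\hat M_j(f)\le C_\tau\Big[\frac1n\Big(\sigma_j^2+\frac{C(D+j^2)}k\Big)^j+j^6\sigma_j^{2j}\Big(\frac1k+\frac D{k^2}\Big)\Big].$$
*Also, $\hat M_0(f)$ is unbiased with variance at most $C_\tau/n$. The same holds for random labels in $[-1,1]$ with conditional mean $f(x)$.*

**Proof.** The case $j=0$ follows from (4). For $j\ge1$, the factors are independent and unbiased. Hence
$$\mathbb E\prod_i\hat L_i(x)=L(x)^j,\qquad\mathbb E\prod_i\hat L_i(x)\hat L_i(x')=\big(L(x)L(x')+K(x,x')\big)^j.$$
The first identity gives unbiasedness. Put $h_s=fe^{\ell_0}L^{j-s}$. The law of total variance, conditioning on the factors, gives
$$\operatorname{Var}\hat M_j(f)\le\frac2n\mathbb E_P\big[e^{2\ell_0}(L^2+K(x,x))^j\big]+\sum_{s=1}^j\binom js\mathbb E_{P\otimes P}\big[h_s(x)h_s(x')K(x,x')^s\big].$$

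By (4), the first expectation is at most $C_\tau\big(\sigma_j^2+\|K(x,x)\|_{r_0j/2}\big)^j$. The first bound of Lemma 2.1 then gives the first term of the claim.

Again by (4), $\|h_s\|_2^2\le C_\tau\sigma_j^{2j}$. The third bound of Lemma 2.1 handles $s=1$. For $s\ge2$, Cauchy–Schwarz and the second bound show that the $s$-th term is at most
$$j^s\|h_s\|_2^2\,\|K(x,x')\|_{2s}^s\le C_\tau\sigma_j^{2j}\big(Cj^3\sqrt D/k\big)^s.$$
By the assumption on $k$, these terms decrease geometrically. Their sum is at most $C_\tau\sigma_j^{2j}j^6D/k^2$. ∎

#### A.3.3 Part C

In this part and the next, constants may depend on $B$ and $\epsilon$.

**Proof of (a).** Fix $\tau$ as in Lemma A.2. In the general family $m\ge C\sqrt D=Cd$, so the pilot has enough data.

The output is a function $\Psi$ of the estimates of
$$M_0(f),\dots,M_J(f),\quad M_0(1),\quad M_1(1),\quad t_Q.$$
At the true values, $\Psi$ equals $\mathbb E_R[f\,p_{t_Q-t_R}(L-t_R)]$. By Lemma A.2, this is within $\epsilon_J+2\eta$ of $\mathbb E_Qf$.

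By Lemma A.1(i) and Assumption 2.1, the true values lie in a fixed compact set on which $M_0(1)\ge1/C$. The function $\Psi$ is uniformly continuous near that set. So there is $\eta'=\eta'(B,\epsilon)>0$ such that errors of at most $\eta'$ in the arguments change $\Psi$ by at most $\eta$.

The estimate $\hat t_Q$ is unbiased. By Lemma 2.1 and $\|dQ/dP\|_2\le C$, its variance is at most
$$\tfrac1k\mathbb E_Q[L^2+K(x,x)]+\mathbb E_{Q\otimes Q}K\le C(1/k+D/k^2).$$
Together with Lemma A.3, this shows that all $J+4$ estimates are unbiased with variance at most
$$C\Big[\frac{(1+D/m)^J}n+\frac1m+\frac D{m^2}\Big].$$
Take the constant in (a) large enough. Then Chebyshev's inequality makes all errors at most $\eta'$ with probability $0.9$, and the total error is at most $\epsilon_J+3\eta=\epsilon$. The algorithm uses only matrix operations and averages, so it runs in polynomial time. ∎

**Proof of (b).** Let $\delta>0$ be a small constant. In this proof, constants multiplying $\delta$ depend only on $B$.

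Fit a Gaussian $\hat P=N(\hat\mu,\hat\Sigma)$ in the family to $CD/\delta^4$ training points. By Markov's inequality, $|\hat\mu|+\|\hat\Sigma-I\|_F\le\delta^2$ with probability $0.99$. By Pinsker's inequality, total variation distance is Lipschitz in these parameter norms among Gaussians with covariance eigenvalues in $[c,C]$.

Consider the Gaussians in the family that satisfy Assumption 2.1 relative to $\hat P$. By (2), they have a $\delta$-net $\mathcal Q$ in total variation of size at most $(C/\delta)^{2D}$. The map $x\mapsto\hat\mu+\hat\Sigma^{1/2}x$ sends $Q$ to such a Gaussian and moves it by at most $C\delta^2$ in total variation. So $Q$ is within $C\delta$ of $\mathcal Q$.

For $Q'\in\mathcal Q$, let $w=\min\{dQ'/d\hat P,\,1/\delta\}$. Then
$$|\mathbb E_P[fw]-\mathbb E_{Q'}f|\le2\,\mathrm{TV}(P,\hat P)/\delta+\delta e^{B^2}\le C\delta.$$
By Hoeffding's inequality and a union bound, $CD\delta^{-4}\log(1/\delta)$ fresh labeled points estimate every $\mathbb E_{Q'}f$ to within $C\delta$, with probability $0.99$.

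Choose any $\tilde f:\mathbb R^d\to[-1,1]$ whose means agree with all these estimates to the same tolerance. One exists, since $f$ qualifies. Then $|\mathbb E_Q\tilde f-\mathbb E_Qf|\le C\delta$. Return the average of $\tilde f$ over $C/\delta^2$ target points, and take $\delta$ to be a small multiple of $\epsilon$. ∎

#### A.3.4 Part D

Since $\epsilon<\epsilon_{J-1}$, there is $b\in(0,B)$ with $e_{J-1}(b)>\epsilon$. By $L^1$–$L^\infty$ duality, there is $g:\mathbb R\to[-1,1]$ with
$$\mathbb E[g(Z)Z^j]=0\quad(0\le j<J),\qquad\mathbb Eg(Z+b)=\mathbb E[g(Z)e^{bZ-b^2/2}]>\epsilon.\tag{5}$$
Replace $g(z)$ by $\mathbb Eg(rz+\sqrt{1-r^2}Z)$ for some $r<1$ close to one. This preserves the range and (5), and makes $g$ smooth with bounded derivatives.

The next lemma shows that a weak hint about a hidden vector does not reveal whether the labels follow $g$ or $-g$.

**Lemma A.4.** *For $x\sim P$, let $\zeta=\zeta(x)$ be a unit vector in $\mathbb R^q$ with a symmetric law. Suppose $\mathbb E\zeta\zeta^\top=I/q$, and $\mathbb E\langle\zeta,\zeta'\rangle^4\le9/q^2$ for an independent copy $\zeta'$. Let $G,\Xi\sim N(0,I_q)$ be independent.*

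*An observer sees $H=\sqrt\rho\,G+\sqrt{1-\rho}\,\Xi$ and $n$ pairs $(x_i,y_i)$, independent given $(G,\Xi)$. Here $x_i\sim P$, and $y_i\in\{\pm1\}$ has conditional mean $s\,g(\langle G,\zeta(x_i)\rangle)$. If $n\le c_0\min\{q^{\min(J,2)/2},\rho^{-J}\}$ for a small enough $c_0=c_0(g)>0$, then the laws for $s=1$ and $s=-1$ are within total variation distance $1/10$.*

**Proof.** We compare each law with the one for $s=0$. Let $G,G'$ be independent draws from the law of $G$ given $H$. They are jointly Gaussian, each is standard, and their cross-covariance is $\rho I$. Expanding the squared likelihood ratio gives
$$1+\chi^2=\mathbb E(1+\kappa)^n\le\mathbb Ee^{n\kappa},\qquad\kappa=\mathbb E_\zeta\big[g(\langle G,\zeta\rangle)\,g(\langle G',\zeta\rangle)\big].$$
By (5), $g$ has no Hermite coefficients below degree $J$. Hence $\mathbb E\kappa\le\rho^J$.

To control the fluctuations of $\kappa$, write $G=G_1$ and $G'=\rho G_1+\sqrt{1-\rho^2}G_2$ with $G_1,G_2$ independent and standard. Then
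$$\kappa=\mathbb E_\zeta\,\psi(\langle G_1,\zeta\rangle,\langle G_2,\zeta\rangle),\qquad\psi(a_1,a_2)=g(a_1)\,g\big(\rho a_1+\sqrt{1-\rho^2}a_2\big).$$
The first two derivatives of $\psi$ are bounded, and $\mathbb E\zeta\zeta^\top=I/q$. So the Hessian of $\kappa$ in $(G_1,G_2)$ has operator norm at most $C/q$.

Let $\gamma_j$ be the total squared norm of the degree-$j$ Hermite parts of $\partial_1\psi$ and $\partial_2\psi$, so that $\sum_j\gamma_j\le C$. With $t=\langle\zeta,\zeta'\rangle$, Mehler's formula gives
$$\mathbb E|\nabla\kappa|^2=\sum_{j\ge0}\gamma_j\,\mathbb Et^{j+1}\le\frac{\gamma_1}q+\frac C{q^2}.$$
Here odd moments of $t$ vanish, $\mathbb Et^2=1/q$, and all higher even moments are at most $9/q^2$.

Gaussian integration by parts gives $\gamma_1=\|\mathbb E\nabla^2\psi\|_F^2$. The entries of this matrix are bounded linear combinations of $\mathbb E[g''(Z)g(Z')]$ and $\mathbb E[g'(Z)g'(Z')]$, where $Z,Z'$ are standard with correlation $\rho$. The Hermite expansions of $g$ and $g'$ vanish below degrees $J$ and $J-1$ respectively. So both expectations are at most $C\rho^{J-1}$ in modulus, and
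$$n^2\,\mathbb E|\nabla\kappa|^2\le C\Big(\frac{n^2\rho^{2J-2}}q+\frac{n^2}{q^2}\Big)\le Cc_0^2.$$
For $J=1$ the last step uses $n\le c_0\sqrt q$. For $J\ge2$ it uses $n^2\rho^{2J-2}/q\le(n\rho^J)(n/q)$.

Thus $n|\nabla\kappa|$ has mean at most $Cc_0$ and Lipschitz constant at most $Cn/q\le Cc_0$. By both parts of (F5),
$$\mathbb Ee^{n\kappa}\le e^{n\rho^J}\,\mathbb Ee^{2n^2|\nabla\kappa|^2}\le e^{c_0}(1+Cc_0^2).$$
For small $c_0$, each law is therefore within $1/20$ of the law for $s=0$. ∎

**Proof of (c).** Let $P=N(0,I)$. We draw a standard Gaussian $G$ and a uniform sign $s$, and build a random instance from them. All limits are as $d\to\infty$, uniformly in $n$ and $m$.

*Isotropic family.* Take $q=d$, $\zeta(x)=x/|x|$ and $Q_G=N(bG/\sqrt d,I)$. The moment conditions of Lemma A.4 hold, since $\mathbb E\langle\zeta,\zeta'\rangle^4=3/(d(d+2))$.

The second moment of $dQ_G/dP$ is $\exp(b^2|G|^2/d)$, which tends to $e^{b^2}$ in probability. By sufficiency of the sample mean, the target batch can be simulated from $G+\Xi/\sqrt\lambda$ with $\lambda=b^2m/d$.

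*General family.* Let $d'=\lfloor d/2\rfloor$ and write $x=(u,v)$ with $u,v\in\mathbb R^{d'}$. Any leftover coordinate is standard under both laws. Take $q=d'^2$, view $G$ as a $d'\times d'$ matrix, and let $\zeta(x)=vu^\top/(|u||v|)$. The moment conditions hold because $\zeta$ is the tensor product of two independent uniform unit vectors.

Define the Gaussian $Q_G$ by
$$u\sim N(0,I),\qquad v\mid u\sim N(bGu/d',\,I).$$
The second moment of $dQ_G/dP$ is $\det(I-2b^2G^\top G/q)^{-1/2}$ whenever this matrix is positive definite. It tends to $e^{b^2}$ in probability, because $\|G\|^2/q\to0$ and $\|G\|_F^2/q\to1$.

The target batch can again be simulated from $G+\Xi/\sqrt\lambda$, now with $\lambda=8b^2(m+d')/q$. Draw the $d'\times m$ matrix $U$ of $u$-values and form $(b/d')(G+\Xi/\sqrt\lambda)U$. Its noise has independent rows with covariance $b^2U^\top U/(q\lambda)$. By (F4), this covariance is at most $I$ except with probability $e^{-d'}$. Adding independent Gaussian noise then produces exactly the law of the $v$-values.

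*The value to be estimated.* In the general family, write $v=bGu/d'+z$ with $z$ standard. Then
$$\langle G,\zeta(x)\rangle=\frac{b|Gu|^2/d'+|Gu|\,Z}{|u||v|},\qquad Z=\frac{z^\top Gu}{|Gu|}.$$
The variable $Z$ is standard normal given $G$. Both $|Gu|/d'$ and $|u||v|/d'$ tend to one in probability, so $\langle G,\zeta(x)\rangle-(b+Z)\to0$ in probability.

The same conclusion holds in the isotropic family, with $x=bG/\sqrt d+z$ and $Z=z^\top G/|G|$. Since $g$ is bounded and Lipschitz, in both families
$$\mathbb E_{Q_G}\,g(\langle G,\zeta\rangle)\longrightarrow\mathbb Eg(Z+b)>\epsilon\qquad\text{in probability.}\tag{6}$$

*Deterministic labels.* Partition $\mathbb R^d$ into small cubes. Given $(G,s)$, let $f$ be an independent random sign on each cube, with mean $s\,g(\langle G,\zeta\rangle)$ evaluated at the center. Where $\zeta$ is undefined, choose it arbitrarily.

Fix $d$ and $n$, and let the side length tend to zero. The training points then fall in distinct cubes with probability tending to one, so the labeled batch converges in total variation to that of Lemma A.4. Also $\mathbb E_{Q_G}f\to s\,\mathbb E_{Q_G}g(\langle G,\zeta\rangle)$ in probability, since its conditional variance is at most the largest mass of a cube. We choose the cubes small enough that both errors are $o(1)$.

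*Conclusion.* Since $b<B$, the instance satisfies Assumption 2.1 with probability $1-o(1)$. By (6), it also satisfies $s\,\mathbb E_{Q_G}f>\epsilon$ with probability $1-o(1)$. If $(n,m)$ were feasible, the sign of the estimate would therefore equal $s$ with probability at least $2/3-o(1)$.

On the other hand, $G+\Xi/\sqrt\lambda$ is a multiple of the hint $H$ with
$$\rho=\frac\lambda{1+\lambda}\le\frac{C(m+\sqrt D)}D.$$
Moreover $q\ge D/9$. So for small $c$, the hypothesis of (c) implies that of Lemma A.4. Hence no test recovers $s$ with probability above $0.55+o(1)$. This is a contradiction for $d\ge d_0$. ∎

Setting $m=n$ in (a) and (c) gives $N(\epsilon,d)=\Theta(D^{J/(J+1)})$. For the trade-off with $J\ge2$, the lower bound is (c). The upper bound is the better of (a) and (b) when $m\ge C\sqrt D$. When $m<C\sqrt D$, we have $(D/m)^J=\Omega(D)$, so (b) alone suffices. This completes the proof of Theorem 3.1.

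### A.4 Proof of Theorem 3.2

Constants again depend only on $B$. Let $m=n\ge C(D+\epsilon^{-2})$, and run the pilot with a cutoff $\tau=\tau(B)$ chosen below.

Reserve a further quarter of each batch for factors. For each $1\le j\le J^*=\lceil\log_2n\rceil$, split this reserve anew to form $j$ independent factors of size $k_j=\lfloor n/(8j)\rfloor$. Use them to compute $\hat M_j(f)$ and $\hat M_j(1)$ on the remaining labeled points. Return
$$\frac{\sum_{j=0}^{J^*}\hat M_j(f)/j!}{\sum_{j=0}^{J^*}\hat M_j(1)/j!}.$$

Since $n\ge D$ and $n$ exceeds a large constant, $k_j\ge Cj^3\sqrt D$ for all $j\le J^*$. Also $(D+j^2)/k_j\le Cj$ and $1/k_j+D/k_j^2\le Cj^2/n$. Lemma A.3 gives
$$\sqrt{\operatorname{Var}\hat M_j(f)}\le C_\tau\,j^4(\sigma_j+C\sqrt j)^j/\sqrt n.$$
By Lemma A.1(i), $\sigma_j\le C_\tau\sqrt j+C\tau j$. Since $j!\ge(j/e)^j$, we can fix $\tau(B)$ small enough that
$$(\sigma_j+C\sqrt j)^j/j!\le C_\tau4^{-j}\qquad\text{for all }j\ge1.$$

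By Minkowski's inequality, which needs no independence across degrees, the numerator has standard deviation at most $C/\sqrt n$. By (4), $\|e^{\ell_0}L^j\|_1/j!\le C4^{-j}$. So the mean of the numerator is within $C/n$ of
$$\sum_{j\ge0}M_j(f)/j!=\mathbb E_P[fe^\ell]=\mathbb E_Qf\cdot\mathbb E_Pe^\ell.$$
The same argument applies to the denominator with $f=1$, and $\mathbb E_Pe^\ell\ge1$ by Jensen's inequality. By Chebyshev's inequality, both errors are at most $\epsilon/4$ with probability $0.9$. The ratio is then within $\epsilon$ of $\mathbb E_Qf$.

For the converse, let $\epsilon\le\min\{1,B\}/3$. Take $P=N(0,I)$, $f(x)=\operatorname{sign}(x_1)$, and let $Q$ be $P$ shifted by $\pm3\epsilon$ in the first coordinate. The two values of $\mathbb E_Qf$ have opposite signs and exceed $\epsilon$ in modulus. The two target batches have KL divergence $18m\epsilon^2$, so Pinsker's inequality forces $m\ge1/(81\epsilon^2)$.

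Finally, choose $J\ge1$ with $1/(J+1)\le\gamma$. Theorem 3.1 and monotonicity in $\epsilon$ give $N(\epsilon,d)\ge c(B,\gamma)D^{1-\gamma}$ for all $\epsilon\le\epsilon_J$. ∎

### A.5 Proof of Corollary 3.3

For each hypothesis, treat its loss as the label. Lemma A.3 allows random labels, so Theorem 3.1(a) estimates that hypothesis's risk under $Q$ to within $\epsilon$ with probability $2/3$.

Repeat this on $O(\log(2|\mathcal H|/\delta))$ independent blocks and take the median for each hypothesis. By Hoeffding's inequality and a union bound, all the medians are $\epsilon$-accurate with probability $1-\delta$. The hypothesis with the smallest median then has excess risk at most $2\epsilon$. ∎
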